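\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\uA}{\hat u^{\sf A}_T}
\newcommand{\dc}{d_{\mathcal C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathsf e}
\newcommand{\im}{\mathrm i}

\title{Sharp rates for quasi-likelihood estimators of Cox-type\\ intensity ratios under long memory and feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy of the normal approximation for the quasi-maximum likelihood and quasi-Bayesian estimators in the ratio model of Muni Toke and Yoshida. Stationarity and mixing are replaced by the condition that the information collected over a period of length $t$ fluctuates by at most $t^H$. For $1/2<H<1$ the error is of order $T^{H-1}$, in every Wasserstein distance and uniformly over convex sets. For $H=1/2$, which covers the original assumptions, the Wasserstein error is of order $\sqrt{\log T/T}$. For every law of the baseline and covariates that satisfies our conditions and a non-degeneracy condition, some feedback from past orders attains these rates. For the distance of order $p\ge2$, mixing coefficients of order $h^{-a}$ suffice if $a>p$, and do not suffice if $a<p$. Under the original assumptions the error over convex sets is $T^{-1/2+o(1)}$, and the $o(1)$ can be arbitrarily slow.
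\end{abstract}

\section{Introduction}

Orders reach a limit order book at a pace that keeps changing and is hard to model. The ratio model of \cite{MY2020} puts this pace into an unobserved baseline intensity shared by all types of orders, and estimates only the way in which covariates favor one type over another. The main theorem of that paper (Theorem 3.1) states that the quasi-maximum likelihood and quasi-Bayesian estimators are asymptotically normal, with convergence of all moments, when the baseline and the covariates are stationary and rapidly mixing. Its proof uses the quasi-likelihood analysis of \cite{Yoshida2011}. \cite{MY2022} extend the result to marked processes, and \cite{GMY2025} bound the prediction error of a nonparametric version. To our knowledge, no bound is available for the error of the normal approximation.

Two features of order flows make this error delicate. First, trading activity has long memory \citep{LV2000}, which rapid mixing excludes. Second, the baseline and the covariates react to past orders. We call this feedback. The assumptions of \cite{MY2020} allow it, since they concern only the law of the baseline and covariates. The score is then a martingale with a random bracket, and its increments need be neither stationary nor mixing.

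Rates in the martingale central limit theorem have a long history. For bounded increments and a deterministic terminal bracket, the rate $n^{-1/2}\log n$ was obtained by \cite{Bolthausen1982} in the Kolmogorov distance. Wasserstein bounds are given by \cite{Rollin2018} and \cite{Guo2024}, and recent multivariate results by \cite{FKS2026} and in the preprints \cite{Wass2026} and \cite{Convex2026}. For a random bracket, the bounds of \cite{Haeusler1988}, \cite{Mourrat2013} and \cite{Guo2024} contain the fluctuation of the terminal bracket to a power at most $1/2$. In the mixing case this gives $T^{-1/4}$ at best. \cite{DMR2009,DMR2022} obtain faster rates when future conditional variances are nearly unpredictable from the filtration of the martingale. Mixing of the covariates does not ensure this.

In this work we assume moment bounds, and that the information over a period of length $t$ deviates from $t\Gamma$ by $O(t^H)$. We bound the error for both estimators under arbitrary feedback. We then show that the bounds are attained for \emph{each} non-degenerate law of the baseline and covariates, by a construction that adds feedback without changing this law. The theorem of \cite{MY2020} follows from the case $H=1/2$.

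Several ingredients are borrowed. Interpolation along the heat flow is the Lindeberg method, as used by \cite{Bolthausen1982} and \cite{DMR2022}. Their counterexamples are also the origin of the idea of altering a process shortly before the terminal time. We couple with a Gaussian vector through the process of \cite{Follmer1985}, following \cite{Lehec2013} and \cite{EMZ2020}; \cite{FSWW2026} also derive a transportation inequality from a martingale property. Localization by concavity is classical \citep{HP1993}. The main new step is Lemma \ref{lem:smooth}, in which the oscillations of the bracket are removed pathwise, with no conditional expectation of the future.

Section \ref{sec:model} recalls the model. Section \ref{sec:lik} gives the rates and applies them to stationary covariates and to repeated measurements. Section \ref{sec:opt} shows that they are optimal. Proofs are collected in Appendix \ref{sec:proofs}.

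\section{Model description}\label{sec:model}

Let $\mathbb I=\{0,\dots,\bar i\}$ and $d=\bar i\,\bar j$, where $\bar i,\bar j\ge1$. On a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),P)$, we consider counting processes $N^i$, $i\in\mathbb I$, without common jumps and with intensities
\[
\lambda^i(t)=\lambda_0(t)\exp\big(\X(t)[\vartheta^{*i}]\big).
\]
The baseline $\lambda_0\ge0$ and the $\R^{\bar j}$-valued covariate process $\X$ are predictable. Square brackets denote multilinear forms, $|\cdot|$ the Euclidean norm of a tensor, and $\|\cdot\|_q$ the norm of $L^q(P)$. We write $\Lambda=\sum_i\lambda^i$ and $\tilde N^i_t=N^i_t-\int_0^t\lambda^i(s)ds$.

The parameter of interest is $\theta^*=(\vartheta^{*i}-\vartheta^{*0})_{i\ge1}$, which lies in a bounded open set $\Theta\subset\R^d$. With the convention $\theta^0=0$, the intensity ratios and the quasi-log likelihood are
\[
\rho^i(x,\theta)=\frac{\exp(x[\theta^i])}{\sum_{i'\in\mathbb I}\exp(x[\theta^{i'}])},\qquad
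\mathbb H_T(\theta)=\sum_{i\in\mathbb I}\int_0^T\log\rho^i(\X(t),\theta)\,dN^i_t .
\]
The quasi-maximum likelihood estimator (QMLE) $\hat\theta^M_T$ is any measurable maximizer of $\mathbb H_T$ on $\overline\Theta$. The quasi-Bayesian estimator (QBE) is
\[
\hat\theta^B_T=\frac{\int_\Theta\theta\, e^{\mathbb H_T(\theta)}\varpi(\theta)d\theta}{\int_\Theta e^{\mathbb H_T(\theta)}\varpi(\theta)d\theta},
\]
where the prior density $\varpi$ is continuous, bounded, and bounded away from zero. We put $\uA=\sqrt T(\hat\theta^{\sf A}_T-\theta^*)$ for ${\sf A}\in\{M,B\}$.

Let $g_i(x)=\partial_\theta\log\rho^i(x,\theta^*)$. Then $\sum_ig_i(\X(t))\lambda^i(t)=0$. The Hessian $\partial^2_\theta\log\rho^i$ does not depend on $i$, and information arrives at the rate
\[
G(t)=\sum_{i\in\mathbb I}g_i(\X(t))^{\otimes2}\lambda^i(t)=-\partial_\theta^2\log\rho^0(\X(t),\theta^*)\,\Lambda(t).
\]

\section{Likelihood analysis}\label{sec:lik}

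For random vectors $U$ and $V$, let $W_p(U,V)$ be the infimum of $\|U-V\|_p$ over all couplings, and let
\[
\dc(U,V)=\sup\big\{|P[U\in A]-P[V\in A]|;\ A\text{ a convex Borel set}\big\}.
\]
We denote by $\zeta$ a standard Gaussian vector of $\R^d$.

\subsection{Case of general covariates}

Fix $H\in[1/2,1)$ and $q_0\in(2,\infty]$. We use two conditions.
\begin{description}
\item{\textbf{[B1]}} $\sup_{t\ge0}\big(\|\Lambda(t)\|_q+\|\X(t)\|_q\big)<\infty$ for every $q\ge1$.
\item{\textbf{[B2]}} There is a non-random positive definite matrix $\Gamma$ such that $\mathsf D(s,t)=\int_s^t(G(r)-\Gamma)dr$ satisfies
\[
\sup_{0\le s<t}(t-s)^{-H}\|\mathsf D(s,t)\|_q<\infty\qquad(1\le q<q_0).
\]
\end{description}
Define
\[
R_T=\begin{cases}\sqrt{\log T/T}&\text{if }H=1/2,\\ T^{H-1}&\text{if }H>1/2,\end{cases}
\qquad \omega^M_T=0,\qquad
\omega^B_T=\sup_{\theta\in\Theta}\frac{|\varpi(\theta)-\varpi(\theta^*)|}{1+\sqrt T|\theta-\theta^*|}.
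\]
We always have $\omega^B_T\to0$. If $|\varpi(\theta)-\varpi(\theta^*)|\le C|\theta-\theta^*|$, we say that $\varpi$ is Lipschitz at $\theta^*$, and then $\omega^B_T=O(T^{-1/2})$.

\begin{theorem}\label{thm:main}
Let $p\ge2$. Assume $[B1]$, and $[B2]$ with $q_0>p\,(3-2H)/(2-2H)$. Then
\begin{equation}\label{eq:main}
W_p\big(\uA,\Gamma^{-1/2}\zeta\big)\le C\big(R_T+\omega^{\sf A}_T\big)
\end{equation}
for $T\ge2$ and ${\sf A}\in\{M,B\}$. The constant $C$ depends on the processes only through $\Gamma$ and the bounds in $[B1]$ and $[B2]$.
\end{theorem}

The next result deals with moments and with probabilities.

\begin{theorem}\label{thm:convex}
Assume $[B1]$ and $[B2]$ with $q_0=\infty$. Let ${\sf A}=M$, or let ${\sf A}=B$ and $\varpi$ be Lipschitz at $\theta^*$.
\begin{description}
\item[(i)] If $f\in C^2(\R^d)$ has second derivatives of at most polynomial growth, then
\[
E[f(\uA)]-E[f(\Gamma^{-1/2}\zeta)]=O(T^{H-1}).
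\]
\item[(ii)] If $H>1/2$, then $\dc(\uA,\Gamma^{-1/2}\zeta)=O(T^{H-1})$.
\item[(iii)] If $H=1/2$, then $\dc(\uA,\Gamma^{-1/2}\zeta)=O(T^{-1/2+\eta})$ for every $\eta>0$.
\end{description}
\end{theorem}

Both theorems are proved in the appendix.

\begin{example}\label{ex:long}
Take $\bar i=\bar j=1$, $\X\equiv1$ and $\vartheta^*=0$, so that $G=\lambda_0/2$. For $H\in(1/2,1)$ and a two-sided Brownian motion $B$, let
\[
\lambda_0(t)=e^{Y_t},\qquad Y_t=\int_{-\infty}^t(1+t-r)^{H-3/2}dB_r .
\]
The covariance $c(h)$ of $Y$ satisfies $0\le c(h)\le C|h|^{2H-2}$. For $q\ge2$, the Gaussian Poincar\'e inequality in $L^q$ gives
\[
\|\mathsf D(s,t)\|_q^2\le C\Big\|\int_s^t\!\!\int_s^te^{Y_r+Y_{r'}}c(r-r')\,dr\,dr'\Big\|_{q/2}\le C(t-s)^{2H},
\]
where $\Gamma=E[G(0)]$. Both theorems therefore apply, with rate $T^{H-1}$. The covariance of $\lambda_0$ is not integrable, so this baseline is not rapidly mixing.
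\end{example}

\subsection{Case of stationary covariates}

Let $\mathcal B_I=\sigma[\lambda_0(t),\X(t);\,t\in I]$. Let $\alpha(h)$ be the supremum of $|P[A\cap B]-P[A]P[B]|$ over $t\ge0$, $A\in\mathcal B_{[0,t]}$ and $B\in\mathcal B_{[t+h,\infty)}$. The conditions of \cite{MY2020} are the following.
\begin{description}
\item{\textbf{[A1]}} $(\lambda_0,\X)$ is stationary, and $\lambda_0(0)$ and $\exp|\X(0)|$ have moments of all orders.
\item{\textbf{[A2]}} $\alpha(h)=O(h^{-a})$ for every $a>0$.
\item{\textbf{[A3]}} $\Gamma=E[G(0)]$ is positive definite.
\end{description}
We recall a moment inequality, which follows from Theorem 6.3 of \cite{Rio2017}; see also \cite{Yokoyama1980}. If a centered sequence $(Y_k)$ is bounded in every $L^q$ and has strong mixing coefficients $O(n^{-a})$ with $a>1$, then
\begin{equation}\label{eq:rio}
\|Y_{m+1}+\dots+Y_{m+n}\|_q\le C_q\sqrt n\qquad(q<2a).
\end{equation}
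Now $[A1]$ implies $[B1]$. If $\alpha(h)=O(h^{-a})$, apply \eqref{eq:rio} to $Y_k=\mathsf D(k-1,k)$, and bound the incomplete intervals at both ends of $[s,t]$ by Minkowski's inequality. Under $[A3]$ this gives $[B2]$ with $H=1/2$ and $q_0=2a$.

\begin{corollary}\label{cor:mix}
Assume $[A1]$, $[A3]$ and $\alpha(h)=O(h^{-a})$ with $a>p\ge2$. Then
\[
W_p\big(\uA,\Gamma^{-1/2}\zeta\big)\le C\big(\sqrt{\log T/T}+\omega_T^{\sf A}\big).
\]
Under $[A1]$--$[A3]$ this holds for every $p$, and Theorem \ref{thm:convex} applies with $H=1/2$.
\end{corollary}

Convergence in every $W_p$ is equivalent to convergence of $E[f(\uA)]$ for all continuous $f$ of polynomial growth. The corollary thus contains Theorem 3.1 of \cite{MY2020}.

\subsection{Repeated measurements}

In Theorem 3.2 of \cite{MY2020} the data come from $T$ successive intervals $I^{(k)}$ of equal length, such as trading days, and $\mathbb H_T$ is summed over these intervals. The restrictions of $(\lambda_0,\X)$ to the $I^{(k)}$ are identically distributed and rapidly mixing. The variables $\lambda_0(t)$ and $\exp|\X(t)|$ are bounded in every $L^q$, and $\Gamma=E\int_{I^{(1)}}G(t)dt$ is positive definite.

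Rescale the intervals to unit length and put them end to end. This deterministic change of time gives a model as in Section \ref{sec:model}, with the same $\mathbb H_T$. It satisfies $[B1]$, and by \eqref{eq:rio} it satisfies $[B2]$ with $H=1/2$. All conclusions of Corollary \ref{cor:mix} therefore hold for repeated measurements, including the one under polynomial mixing.

\section{Feedback and optimality}\label{sec:opt}

Fix $\vartheta^*$ and a law for $(\lambda_0,\X)$. A \emph{realization} of this law is any model of Section \ref{sec:model} in which $(\lambda_0,\X)$ has this law. Conditions $[B1]$ and $[B2]$ are properties of the law, so \eqref{eq:main} is uniform over its realizations. The next condition says that a fixed share of the fluctuation of the information cannot be predicted from the past of $(\lambda_0,\X)$.
\begin{description}
\item{\textbf{[B3]}} The paths of $(\lambda_0,\X)$ are left-continuous with right limits. There are $\ee\in\R^d$ and $c_*,r_*>0$ such that, whenever $t-s\ge r_*$,
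\[
\big\|\mathsf D(s,t)[\ee^{\otimes2}]-E\big[\mathsf D(s,t)[\ee^{\otimes2}]\,\big|\,\mathcal B_{[0,s]}\big]\big\|_2\ge c_*(t-s)^H .
\]
\end{description}

\begin{theorem}\label{thm:lower}
Consider any law satisfying $[B1]$, $[B2]$ with $q_0=\infty$, and $[B3]$. Let $\varpi$ be Lipschitz at $\theta^*$. There is $c>0$ with the following property. For every positive sequence $(T_m)$ with $T_{m+1}/T_m\to\infty$, the law has a realization in which
\[
W_1\big(\uA,\Gamma^{-1/2}\zeta\big)\ge cR_T\qquad\text{and}\qquad \dc\big(\uA,\Gamma^{-1/2}\zeta\big)\ge cR_T
\]
for ${\sf A}\in\{M,B\}$, $T=T_m$ and all large $m$. If $H>1/2$, then also $|E[\uA]|\ge cT^{H-1}$ at these times.
\end{theorem}

Every sequence tending to infinity has such a subsequence. Together with Theorem \ref{thm:main}, this gives, for each of these laws and every $p\ge1$,
\[
\sup_{\text{realizations}}W_p\big(\uA,\Gamma^{-1/2}\zeta\big)\asymp R_T\qquad(T\to\infty).
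\]

\begin{example}
Assume $[A1]$--$[A3]$ and paths as in $[B3]$. The covariance inequality for mixing processes gives $\|E[G(r)-\Gamma|\mathcal B_{[0,s]}]\|_2\le C\alpha(r-s)^{1/4}$, so the conditional expectation in $[B3]$ is bounded in $L^2$. Hence $[B3]$ holds with $H=1/2$ as soon as $G[\ee^{\otimes2}]$ has a positive long-run variance for some $\ee$. A two-state Markov baseline with $\X\equiv1$ is an instance.

Condition $[B3]$ also holds in Example \ref{ex:long}. There $B_t-B_s$ is independent of $\mathcal B_{[0,s]}$, and by Gaussian integration by parts its covariance with $\mathsf D(s,t)$ is at least $c(t-s)^{H+1/2}$ for $t-s\ge1$.
\end{example}

Finally, neither the exponent in Corollary \ref{cor:mix} nor the loss in Theorem \ref{thm:convex} (iii) is an artifact of the proofs.

\begin{proposition}\label{prop:examples}
Let $\bar i=\bar j=1$, $\X\equiv1$, $\vartheta^*=0$, $\Theta=(-1,1)$, and let $\varpi$ be uniform.
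\begin{description}
\item[(i)] For every $a>0$ there is a model satisfying $[A1]$, $[A3]$ and $\alpha(h)=O(h^{-a})$ in which $W_p(\uA,\Gamma^{-1/2}\zeta)\ge c_pT^{1/2-a/p}$ for $p\ge1$, ${\sf A}\in\{M,B\}$ and large $T$, with $c_p>0$. Thus the bound of Corollary \ref{cor:mix} can fail when $a<p$.
\item[(ii)] For every function $\psi\ge1$ with $\log\psi(T)=o(\log T)$, there is a model satisfying $[A1]$, $[A3]$ and $\alpha(h)\le e^{-h}$ in which
\[
\limsup_{T\to\infty}\frac{\sqrt T}{\psi(T)}\,\dc\big(\hat u^M_T,\Gamma^{-1/2}\zeta\big)=\infty .
\]
\end{description}
\end{proposition}

\section{Conclusion}

The worst-case accuracy of the normal approximation in the ratio model is governed by the fluctuations of the information. With short memory, all time scales before $T$ contribute equally, which produces the factor $\sqrt{\log T}$. With long memory the largest scale dominates, and feedback can give the normalized estimators a bias of order $T^{H-1}$. We have not settled the boundary case $a=p$ of Corollary \ref{cor:mix}. The realizations in Theorem \ref{thm:lower} preserve the stationarity of $(\lambda_0,\X)$, which is what $[A1]$ requires. We do not know the optimal rate when $(\lambda_0,\X)$ and the order flows are jointly stationary.

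\appendix
\section{Mathematical proofs}\label{sec:proofs}

The positive constants $C$ and $c$ may change from line to line and do not depend on $T$. We write
\[
\delta=T^{-1/2},\qquad\eps=T^{H-1},\qquad\eps_v=(Tv)^{H-1},\qquad\gamma_v=N_d(0,vI).
\]
We use the Burkholder--Rosenthal inequality: for predictable $f$ and $q\ge2$,
\begin{equation}\label{eq:ros}
E\Big|\int_0^Tf\,d\tilde N^i\Big|^q\le C\,E\Big(\int_0^T|f|^2\lambda^idt\Big)^{q/2}+C\,E\int_0^T|f|^q\lambda^idt .
\end{equation}
Set $\Delta_T=\delta\,\partial_\theta\mathbb H_T(\theta^*)$, $D_T=\mathsf D(0,T)/T$ and, for $t\in[0,1]$,
\[
M_t=\delta\,\Gamma^{-1/2}\sum_i\int_0^{Tt}g_i(\X(r))\,d\tilde N^i_r,\qquad
\Sigma_t=T^{-1}\Gamma^{-1/2}\mathsf D(0,Tt)\Gamma^{-1/2}.
\]
Then $M_1=\Gamma^{-1/2}\Delta_T$ and $\langle M\rangle_t=tI+\Sigma_t$. By $[B1]$ and \eqref{eq:ros}, $M_t$ is bounded in every $L^q$.

\subsection{Proof of Theorem \ref{thm:main}}

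For probability measures $\mu$ and $\nu$, let
\[
h_q(\mu,\nu)=\Big\|\frac{d(\mu-\nu)}{d(\mu+\nu)}\Big\|_{L^q(\mu+\nu)}\le2 .
\]
We first bound $h_q$ after Gaussian smoothing, then pass from $h_q$ to $W_p$, and finally from the score to the estimators. The drift in the first lemma is needed only for Theorem \ref{thm:convex}.

\begin{lemma}\label{lem:smooth}
Let $Y_t=\int_0^tb_rdr+\sum_i\int_0^ty_i(r)\,d\tilde N^i_{Tr}$, $t\in[0,1]$, where the $\R^d$-valued processes $b$ and $y_i$ are predictable for $(\mathcal F_{Tt})$. Put
\[
a_t=T\sum_iy_i(t)^{\otimes2}\lambda^i(Tt),\qquad m_{k,t}=T\sum_i|y_i(t)|^k\lambda^i(Tt).
\]
Assume that, uniformly in $T$ and $0\le r\le t\le1$,
\begin{gather}
\|b_t\|_q\le C_q,\qquad\|m_{k,t}\|_q\le C_{k,q}\,\delta^{k-2}\qquad(q\ge1,\ k\in[2,\infty)),\label{eq:M1}\\
\Big\|\int_r^tb_xdx\Big\|_q+\Big\|\int_r^t(a_x-I)dx\Big\|_q\le C_q\,\eps\,(t-r)^H\qquad(q<q_0).\label{eq:M2}
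\end{gather}
Then the law $\mu$ of $Y_1$ satisfies $h_q(\mu*\gamma_s,\gamma_{1+s})\le C\eps_s$ for $1\le q<q_0$ and $s\in(0,1]$, with $C$ independent of $s$.
\end{lemma}

\begin{proof}
We may assume $Ts\ge1$. Fix $q\in(1,q_0)$ and a Borel set $B$ of positive Lebesgue measure. Let $v=v_t=1+s-t\in[s,2]$ and
\[
u(t,x)=P[x+\sqrt{v_t}\,\zeta\in B],\qquad U_t=u(t,Y_t),\qquad\phi(t)=E[U_t],\qquad\Phi=\sup_{t\le1}\phi(t)+\eps_s^q .
\]
Thus $\phi(0)=\gamma_{1+s}(B)$, $\phi(1)=\mu*\gamma_s(B)$, and
\begin{equation}\label{eq:scale}
\delta/\sqrt v\le\eps_v\le\eps_s\le\Phi^{1/q}.
\end{equation}
Differentiating the Gaussian kernel and using H\"older's inequality, we get $|\partial_x^ku|\le Cv^{-k/2}u^{1-1/q}$. In particular $u^{1/q}$ is $Cv^{-1/2}$-Lipschitz in $x$, so that
\begin{equation}\label{eq:der}
|\partial_x^ku(t,x+y)|\le Cv^{-k/2}\big\{u(t,x)^{1-1/q}+(|y|/\sqrt v)^{q-1}\big\}.
\end{equation}
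We shall repeatedly use $E[|Z|U_t^{1-1/q}]\le\|Z\|_q\Phi^{1-1/q}$.

Each $w=\partial_x^ku$ has bounded derivatives and solves $\partial_tw+\frac12\partial_x^2w[I]=0$. By It\^o's formula, $w(t,Y_t)-\int_0^t\mathcal Lw(r)dr$ is a square-integrable martingale, where
\[
\mathcal Lw(t)=\partial_xw[b_t]-\tfrac12\partial_x^2w[I]+T\sum_i\lambda^i(Tt)\big\{w(t,Y_t+y_i(t))-w-\partial_xw[y_i(t)]\big\}
\]
and omitted arguments are $(t,Y_t)$. Put $c^1=b$ and $c^2=(a-I)/2$. Taylor's formula and \eqref{eq:der} give $\mathcal Lu=\partial_xu[c^1]+\partial_x^2u[c^2]+\mathcal R$, with
\begin{align}
|\mathcal R_t|&\le Cv^{-3/2}\big\{m_{3,t}U_t^{1-1/q}+m_{q+2,t}v^{-(q-1)/2}\big\},\notag\\
|\mathcal L\partial_x^ku(t)|&\le Cv^{-2}\big\{(1+|b_t|+m_{2,t})U_t^{1-1/q}+m_{q+1,t}v^{-(q-1)/2}\big\}\qquad(k=1,2).\label{eq:Lw}
\end{align}
By \eqref{eq:M1} and \eqref{eq:scale}, $E|\mathcal R_t|\le Cv^{-1}\eps_v\Phi^{1-1/q}$.

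The processes $c^k$ are not small, but their integrals are. For $k=1,2$, define
\[
A^k_t=v_t\int_0^t\frac{c^k_r}{v_r}dr=v_t\Big\{\frac1{v_0}\int_0^tc^k_xdx+\int_0^t\frac1{v_r^2}\int_r^tc^k_x\,dx\,dr\Big\}.
\]
Since $t-r\le v_r$ and $H<1$, \eqref{eq:M2} yields
\begin{equation}\label{eq:A}
\|A^k_t\|_{q'}\le C\eps v^H=Cv\,\eps_v\qquad(q'<q_0).
\end{equation}
We have $dA^k=(c^k-A^k/v)dt$, and integration by parts gives
\[
E\int_0^t\partial_x^ku[c^k_r]dr=E\big[\partial_x^ku(t,Y_t)[A^k_t]\big]-E\int_0^t\big(\mathcal L\partial_x^ku-v_r^{-1}\partial_x^ku\big)[A^k_r]\,dr .
\]
The stochastic integral has mean zero because $E\int_0^1|A_r^k|^2m_{2,r}dr<\infty$ by \eqref{eq:M1}. The first term on the right is at most $C\eps_{v_t}\Phi^{1-1/q}$ in absolute value. For the second, use \eqref{eq:Lw}, \eqref{eq:A} with some $q'\in(q,q_0)$, H\"older's inequality, \eqref{eq:M1} and \eqref{eq:scale}. They bound the $L^1$ norm of the integrand by $Cv_r^{-1}\eps_{v_r}\Phi^{1-1/q}$. As $\int_s^2\eps_v\,dv/v\le C\eps_s$, we obtain
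\[
\sup_{t\le1}|\phi(t)-\phi(0)|\le C\eps_s\Phi^{1-1/q}.
\]
Young's inequality now gives $\Phi\le2\phi(0)+C\eps_s^q$. Therefore
\begin{equation}\label{eq:weak}
|\phi(1)-\phi(0)|\le C\eps_s\big(\phi(0)+\phi(1)\big)^{1-1/q}
\end{equation}
when $\phi(0)+\phi(1)\ge\eps_s^q$. In the opposite case, and for null sets $B$, \eqref{eq:weak} is trivial.

Let $\pi=\mu*\gamma_s+\gamma_{1+s}$, and let $\chi$ be the density of $\mu*\gamma_s-\gamma_{1+s}$ with respect to $\pi$. Taking $B=\{\pm\chi>x\}$ in \eqref{eq:weak} gives $\pi(|\chi|>x)\le2(C\eps_s/x)^q$. Integration in $x$ proves the claim for every exponent below $q$, and $q<q_0$ was arbitrary.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $p\ge2$, and let $F\in L^{2p}$ have law $\mu$ on $\R^d$. With $s_j=2^{-j}$,
\[
W_p(F,\zeta)^2\le C_{p,d}\,(1+\|F\|_{2p})^2\sum_{j\ge0}s_j\,h_{2p}(\mu*\gamma_{s_j},\gamma_{1+s_j})^2 .
\]
\end{lemma}

\begin{proof}
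Let $\beta$ be a Brownian bridge independent of $F$. Let $Y_t=tF+\beta_t$, with natural filtration $(\mathcal Y_t)$. In the filtration enlarged by $F$, the process $(F-Y_t)/(1-t)=F-\beta_t/(1-t)$ is a martingale on $[0,1)$, and $Y$ minus the time integral of this process is a Brownian motion. By projection and L\'evy's theorem,
\[
u_t=(1-t)^{-1}E[F-Y_t\,|\,\mathcal Y_t]
\]
is a $(\mathcal Y_t)$-martingale and $Y_t-\int_0^tu_rdr$ is a Brownian motion. The integral $S=\int_0^1u_tdt$ converges in $L^p$, since $\|u_t\|_p\le\|F\|_p+C(1-t)^{-1/2}$. Thus $F-S$ is standard Gaussian and $W_p(F,\zeta)\le\|S\|_p$.

Put $t_{-1}=0$ and $t_j=1/(1+2s_j)$. Then $E[S|\mathcal Y_{t_j}]=\int_0^1u_{t\wedge t_j}dt$. The $j$-th increment of this martingale has $L^p$ norm at most $2(1-t_{j-1})\|u_{t_j}\|_p\le4(1-t_j)\|u_{t_j}\|_p$, and $|E[S]|\le\|u_{t_0}\|_p$. The Burkholder and Minkowski inequalities give
\begin{equation}\label{eq:square}
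\|S\|_p^2\le C\sum_{j\ge0}(1-t_j)^2\|u_{t_j}\|_p^2 .
\end{equation}

Fix $s=s_j$ and $t=t_j$. The process $(Y_r-rY_t/t)_{r\le t}$ is independent of $(F,Y_t)$, so in the definition of $u_t$ we may condition on $K=Y_t/t$ alone. Write $K=V+\sqrt sZ_2$ and $V=F+\sqrt sZ_1$, where $Z_1,Z_2$ are standard Gaussian and $F,Z_1,Z_2$ are independent. By symmetry in $Z_1$ and $Z_2$,
\[
(1-t)u_t=E[\Xi\,|\,K],\qquad\Xi=\frac{2s}{1+2s}K-2\sqrt sZ_2 .
\]
View $K$ and $\Xi$ as functions of $(V,Z_2)$, whose law is $\mathsf P=(\mu*\gamma_s)\otimes\gamma_1$. Under $\mathsf Q=\gamma_{1+s}\otimes\gamma_1$ we have $E_{\mathsf Q}[\Xi|K]=0$. Let $\mathsf R=(\mathsf P+\mathsf Q)/2$, $d\mathsf P=(1+\chi)d\mathsf R$ and $\bar\chi=E_{\mathsf R}[\chi|K]$. Then $d\mathsf Q=(1-\chi)d\mathsf R$, and so
\[
(1+\bar\chi)E_{\mathsf P}[\Xi|K]=2E_{\mathsf R}[\Xi\chi|K].
\]
Write $h=h_{2p}(\mu*\gamma_s,\gamma_{1+s})$. We have $\|\chi\|_{L^{2p}(\mathsf R)}\le h$ and $\|\Xi\|_{L^{2p}(\mathsf R)}\le C\sqrt s(1+\|F\|_{2p})$. On $\{\bar\chi\ge-1/2\}$, the last display gives $|E_{\mathsf P}[\Xi|K]|\le4|E_{\mathsf R}[\Xi\chi|K]|$. The complement has $\mathsf P$-probability at most $2(2h)^{2p}$. Applying the Cauchy--Schwarz inequality on each of the two sets, we get $(1-t)\|u_t\|_p\le C\sqrt s(1+\|F\|_{2p})h$. Insert this in \eqref{eq:square}.
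\end{proof}

\begin{lemma}\label{lem:expansion}
Under the assumptions of Theorem \ref{thm:main},
\begin{equation}\label{eq:exp1}
\|\uA-\Gamma^{-1}\Delta_T\|_p\le C(\eps+\omega^{\sf A}_T).
\end{equation}
If $q_0=\infty$, then for every $p$
\begin{equation}\label{eq:exp2}
\|\uA-\Gamma^{-1}\Delta_T+\Gamma^{-1}D_T\Gamma^{-1}\Delta_T\|_p\le C(\delta+\eps^2+\omega^{\sf A}_T).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Theta$ is bounded, we may take $T$ large. Let $\bar\Gamma=\Gamma+D_T$ and
\[
L=1+|\Delta_T|+\sqrt T\,\big|T^{-1}\partial_\theta^2\mathbb H_T(\theta^*)+\bar\Gamma\big|+T^{-1}\sup_{\theta\in\R^d}|\partial_\theta^3\mathbb H_T(\theta)| .
\]
We have $|\partial_\theta^k\log\rho^i(x,\theta)|\le C|x|^k$ for $k=1,2,3$, uniformly in $\theta$, and $-T\bar\Gamma$ is the compensator of $\partial^2_\theta\mathbb H_T(\theta^*)$. By $[B1]$ and \eqref{eq:ros}, $L$ is bounded in every $L^q$. Let $2\kappa$ be the least eigenvalue of $\Gamma$, and let $\Omega_T=\{L\le T^{1/16},\ |D_T|\le\kappa\}$. By Markov's inequality, $P[\Omega_T^c]\le C\eps^q$ for every $q<q_0$.

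We work on $\Omega_T$, where $\bar\Gamma\ge\kappa I$. Put $z=\bar\Gamma^{-1}\Delta_T$, $r=T^{1/8}$ and
\[
\ell(u)=\mathbb H_T(\theta^*+\delta u)-\mathbb H_T(\theta^*),\qquad\ell_0(u)=\Delta_T[u]-\tfrac12\bar\Gamma[u^{\otimes2}].
\]
Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\partial\ell(u)-\partial\ell_0(u)|\le\delta L(|u|+|u|^2),\qquad|\ell(u)-\ell_0(u)|\le\delta L(|u|^2+|u|^3).
\end{equation}
For large $T$ it follows that $|\ell-\ell_0|\le1$ on $\{|u|\le r\}$, and that $\ell\le-\kappa r^2/4$ on $\{|u|=r\}$. The function $\ell$ is concave on $\R^d$ and $\ell(0)=0$, and the same holds for $\ell_0$. Hence
\begin{equation}\label{eq:tail}
\max\{\ell(u),\ell_0(u)\}\le-\kappa r|u|/4\qquad(|u|\ge r).
\end{equation}
Moreover $\theta^*+\delta u\in\Theta$ for $|u|\le r$.

By \eqref{eq:tail}, $|\hat u^M_T|<r$, and so $\partial\ell(\hat u^M_T)=0$. Since $\delta L(1+r)\to0$, \eqref{eq:taylor} gives first $|\hat u^M_T|\le2L/\kappa$ and then $|\hat u^M_T-z|\le C\delta L^3$.

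For the QBE, we have $\hat u^B_T-z=\int(u-z)\pi(u)du/\int\pi(u)du$, where
\[
\pi(u)=1_\Theta(\theta^*+\delta u)\,e^{\ell(u)-\ell_0(z)}\,\frac{\varpi(\theta^*+\delta u)}{\varpi(\theta^*)} .
\]
Compare $\pi$ with $\pi_0(u)=e^{\ell_0(u)-\ell_0(z)}=\exp(-\frac12\bar\Gamma[(u-z)^{\otimes2}])$. For $|u|\le r$, \eqref{eq:taylor} gives $\pi\ge c\pi_0$ and $|\pi-\pi_0|\le C(\delta L+\omega^B_T)(1+|u|)^3\pi_0$. For $|u|>r$, both functions are at most $Ce^{-\kappa r|u|/4}$, by \eqref{eq:tail} and $\ell_0(z)\ge0$. Also $|z|\le L/\kappa\le r-1$, so $\int\pi\ge c$. Since $\int(u-z)\pi_0(u)du=0$, we conclude for both estimators that
\[
|\uA-z|\le C(\delta+\omega^{\sf A}_T)L^4\qquad\text{on }\Omega_T .
\]

On $\Omega_T$ we also have $|z-\Gamma^{-1}\Delta_T|\le C|D_T|L$ and $|z-\Gamma^{-1}\Delta_T+\Gamma^{-1}D_T\Gamma^{-1}\Delta_T|\le C|D_T|^2L$. This gives the stated bounds on $\Omega_T$. On the complement we use $|\uA|\le C\sqrt T$. Its contribution to \eqref{eq:exp1} is at most $C(\sqrt T\eps^{q/p}+\eps^{q/(2p)})$, which is $O(\eps)$ for $q=p(3-2H)/(2-2H)$. If $q_0=\infty$, its contribution to \eqref{eq:exp2} is smaller than any power of $1/T$.
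\end{proof}

We can now prove the theorem. By $[B1]$ and $[B2]$, the process $Y=M$ satisfies \eqref{eq:M1} and \eqref{eq:M2} with $b=0$. Since $2p<q_0$, Lemmas \ref{lem:smooth} and \ref{lem:transport} give
\begin{equation}\label{eq:score}
W_p(M_1,\zeta)^2\le CT^{2H-2}\sum_{j:\,2^j\le T}2^{-j(2H-1)}+C\sum_{j:\,2^j>T}2^{-j}\le CR_T^2 .
\end{equation}
As $\Gamma^{-1}\Delta_T=\Gamma^{-1/2}M_1$ and $\eps\le CR_T$, \eqref{eq:main} follows from \eqref{eq:exp1}. \qed

\subsection{Proof of Theorem \ref{thm:convex}}

For $\mu$ as in Lemma \ref{lem:smooth}, put $\nu_s=\mu*\gamma_s-\gamma_{1+s}$ and $\pi_s=\mu*\gamma_s+\gamma_{1+s}$. For measurable $g$ of polynomial growth and $q>1$,
\begin{equation}\label{eq:tele}
\nu_s(g)-\nu_{2s}(g)=\nu_s(g-g*\gamma_s),\qquad|\nu_s(g)|\le C\eps_s\|g\|_{L^{q/(q-1)}(\pi_s)} .
\end{equation}

(i) By \eqref{eq:exp1}, replacing $\uA$ by $\Gamma^{-1/2}M_1$ costs $O(\eps)$. Take $Y=M$ and $g=f(\Gamma^{-1/2}\,\cdot)$. For some $k$ we have $|g-g*\gamma_s|(x)\le Cs(1+|x|)^k$ for $s\le1$. Summing \eqref{eq:tele} over $s=2^{-j}$ gives $|E[g(M_1)]-E[g(\zeta)]|\le C\eps\sum_{j\ge0}2^{-jH}$.

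For (ii) and (iii), recall that $\gamma_v\{x;\ {\rm dist}(x,\partial A)\le r\}\le C_d\,r$ for all convex $A$, $r>0$ and $v\in[1,2]$ \citep[Section 3]{BR1976}. Inner and outer parallel sets of a convex set are convex. Hence, for any random vectors $U,V$ and $r>0$,
\begin{equation}\label{eq:perturb}
\dc(U,\zeta)\le\dc(V,\zeta)+Cr+P[|U-V|>r].
\end{equation}

(iii) Take $U=\Gamma^{1/2}\uA$, a standard Gaussian $V$ coupled with it by Theorem \ref{thm:main}, $r=T^{-1/2+\eta}$, and $p$ large.

(ii) The error in \eqref{eq:exp1} is now as large as the bound to be proved, so we include it in the process. Let $Y_t=(I-\Sigma_t)M_t$, and let $a^M_t=d\langle M\rangle_t/dt$. Then $b_t=-(a^M_t-I)M_{t-}$, and the jumps of $Y$ are those of $M$ multiplied by $I-\Sigma_t$. Thus \eqref{eq:M1} holds. Next, $\|a_t-a^M_t\|_q\le C\eps$ and
\[
\int_r^tb_xdx=-(\Sigma_t-\Sigma_r)M_t+\int_r^t(\Sigma_x-\Sigma_r)dM_x .
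\]
So \eqref{eq:M2} follows from $[B2]$ and \eqref{eq:ros}, and Lemma \ref{lem:smooth} applies to $Y$.

Let $A$ be convex and $g_s=1_A-1_A*\gamma_s$. Then $|g_s(x)|\le P[\sqrt s|\zeta|\ge{\rm dist}(x,\partial A)]\le1$, so $\gamma_{1+s}(|g_s|)\le C\sqrt s$. By \eqref{eq:tele},
\[
\pi_s(|g_s|)=2\gamma_{1+s}(|g_s|)+\nu_s(|g_s|)\le C\sqrt s+C\eps_s\,\pi_s(|g_s|)^{1-1/q}.
\]
Hence $\pi_s(|g_s|)\le C(\sqrt s+\eps_s^q)$, and
\[
|\nu_s(g_s)|\le C\big(\eps\,s^{H-1/2-1/(2q)}+\eps_s^q\big).
\]
Let $s_*$ be the least power of $2$ that is at least $T^{H-3/2}$. For $s\ge s_*$ we have $\eps_s\le T^{-(H-1/2)(1-H)}$. Taking $q$ large and summing over dyadic $s\in[s_*,1/2]$, we get $|\nu_{s_*}(A)|\le C\eps$ uniformly in $A$.

The total variation distance between $\gamma_{1+s_*}$ and $\gamma_1$ is $O(s_*)$. So $V=Y_1+\sqrt{s_*}Z$, with $Z$ an independent standard Gaussian vector, satisfies $\dc(V,\zeta)\le C\eps$. By \eqref{eq:exp2},
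\[
\|\Gamma^{1/2}\uA-V\|_p\le C(\delta+\eps^2+\sqrt{s_*})\le C\eps T^{-\eta}
\]
for every $p$, with $\eta>0$ depending only on $H$. Apply \eqref{eq:perturb} with $r=\eps$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Normalize $\ee$ so that $\Gamma[\ee^{\otimes2}]=1$. Put $U_T=\Gamma[\ee,\uA]$. The corresponding projection of $\Gamma^{-1/2}\zeta$ is a standard normal variable $\zeta_1$.

\paragraph{Feedback that preserves the law.}
Write $\xi=(\lambda_0,\X)$, and choose non-random decision times $0=\tau_0<\tau_1<\cdots\to\infty$. Draw $\xi(0)$ from its law. Suppose that everything has been built up to a decision time $\tau$, and let $J$ be the block from $\tau$ to the next decision time, open on the left. We proceed in three steps.
\begin{enumerate}
\item Draw two candidates $\xi',\xi''$ for the path on $J$. Given all that precedes, they are independent, and each has the prescribed conditional law given $\xi|_{[0,\tau]}$. Let $\mathcal G$ be generated by $\xi(0)$, all candidates drawn so far, and the earlier signs of step 2.
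\item Choose a control $\mathsf c\in[-1,1]$ that is a function of all that precedes. Draw a sign $\sigma$ whose conditional mean is $(\mathsf c-E[\mathsf c|\mathcal G])/2$. Keep $\xi'$ if $\sigma=1$, and $\xi''$ otherwise.
\item Generate the $N^i$ on $J$ with the intensities $\lambda^i$, by thinning new independent Poisson measures.
\end{enumerate}
The filtration reveals the candidates and the sign at time $\tau$, and the Poisson measures as time passes. So $\xi$ is predictable, $\xi|_J$ is $\mathcal F_\tau$-measurable, and $N^i$ has intensity $\lambda^i$. Since $E[\sigma|\mathcal G]=0$, the path that is kept has the prescribed conditional law. We thus obtain a realization, whatever the controls.

We use two further properties. First, the candidates depend on the past only through $\xi$. So if $\tau^-$ is the previous decision time, then given $\mathcal F_{\tau^-}\vee\mathcal G$ the $N^i$ are independent Poisson processes on $(\tau^-,\tau]$. Second, let $D',D'',D$ be the values of a functional at $\xi'$, at $\xi''$ and at the path that is kept. If $F$ is known before the sign is drawn, and all these variables are square integrable, then
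\begin{equation}\label{eq:choice}
E[F\cdot D]=\tfrac12E\big[F\cdot(D'+D'')\big]+\tfrac14E\big[F\cdot(D'-D'')\,(\mathsf c-E[\mathsf c|\mathcal G])\big].
\end{equation}
Below we specify the decision times in $[T/2,T]$ for each large $T=T_m$. There are no others apart from $0$. Controls that are not specified are zero.

\paragraph{The case $H>1/2$.}
The decision times are $T/2$ and $T$. Split $[0,T]$ at $T'=T_{m-1}$ and $T/2$, and write accordingly $D_T=D^0+D^1+D^2$ and $\Delta_T=\Delta^0+\Delta^1+\Delta^2$. As $T'=o(T)$, we have $\|D^0\|_2=o(\eps)$ and $\|\Delta^0\|_2=o(1)$. The matrix $D^1$ is $\mathcal F_{T'}$-measurable and $D^2$ is $\mathcal F_{T/2}$-measurable. By \eqref{eq:exp2} and the martingale property,
\[
E[U_T]=-E[V\cdot\Delta^1]+o(\eps),\qquad V=\Gamma^{-1}D^2\ee .
\]
Let $V',V''$ be the values of $V$ at the two candidates drawn at $T/2$. Put $Z=(V'-V'')\cdot\Delta^1$ and choose $\mathsf c={\rm sgn}\,Z$. Since $E[\Delta^1|\mathcal G]=0$, \eqref{eq:choice} gives $E[V\cdot\Delta^1]=E|Z|/4$.

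Given $\mathcal G$, the covariance of $\Delta^1$ is $(1/2-T'/T)\Gamma+D^1$. By $[B3]$, $E|V'-V''|^2\ge c\eps^2$. Hence $E[Z^2]\ge c\eps^2-C\eps^3$, while $\|Z\|_4\le C\eps$. H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\|Z\|_2^3\le\|Z\|_1\|Z\|_4^2
\end{equation}
gives $E|Z|\ge c\eps$. Therefore $W_1(U_T,\zeta_1)\ge|E[U_T]|\ge c\eps$.

\paragraph{The case $H=1/2$.}
Here we act on about $\log T$ scales. Let $y_i(t)=g_i(\X(t))[\ee]$ and $S_t=\sum_i\int_0^ty_i\,d\tilde N^i$. Let $\eta\in(0,1)$ and $b\ge2$ be parameters to be chosen. Until they are chosen, $C$ and $c_0$ do not depend on them, whereas the $O(\cdot)$ terms may.

Let $n$ be the largest integer with $b^{6n}\le T/2$. Put $r_{-1}=0$, $r_l=b^{2l}$ for $0\le l\le3n$, and $t_l=T-r_l$. The decision times are the $t_l$, and the blocks are $J_l=(t_l,t_{l-1}]$. Write $\mathsf D_l=\mathsf D(t_l,t_{l-1})[\ee^{\otimes2}]$. For $n<j\le2n$, the control at $t_j$ is
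\[
\mathsf c=-{\rm sgn}(\mathsf D_j'-\mathsf D_j'')\cos(k_jS_{t_j}),\qquad k_j=\eta\,b^{-j}.
\]
We claim that, for suitable $\eta$ and $b$, there is $c_1>0$ such that for large $T$
\begin{equation}\label{eq:claim}
E[\cos(k_jS_T)]\ge c_1k_j\qquad(n<j\le2n).
\end{equation}

Fix $j$, and write $k=k_j$ and $x_l=k\sqrt{r_l}=\eta b^{l-j}$. Note that $k\to0$ uniformly in $j$. Given $\mathcal F_{t_l}$, the increment of $S$ on $J_l$ has characteristic function $e^{-\Psi_l}$ at $k$, where
\[
\Psi_l=\sum_i\int_{J_l}\big(1-e^{\im ky_i}+\im ky_i\big)\lambda^idt=\tfrac12k^2|J_l|+Z_l,\qquad{\rm Re}\,\Psi_l\ge0 .
\]
By $[B1]$ and $[B2]$,
\begin{equation}\label{eq:Z}
\|Z_l-\tfrac12k^2\mathsf D_l\|_2\le Ck^3r_l=Ckx_l^2,\qquad\|Z_l\|_2\le Ck(x_l+x_l^2).
\end{equation}
Taylor's formula in the right half-plane gives $|e^{-\Psi_l}-e^{-k^2|J_l|/2}(1-Z_l)|\le|Z_l|^2/2$. Applying this block after block, we find
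\begin{equation}\label{eq:cf}
E[e^{\im kS_T}]=-\sum_{l=0}^{3n}e^{-x_l^2/2}E\big[e^{\im kS_{t_l}}Z_l\big]+O(k^2).
\end{equation}
Indeed, the error is at most $e^{-x_{3n}^2/2}+\sum_le^{-k^2r_{l-1}/2}E|Z_l|^2$. It is $O(k^2)$ by \eqref{eq:Z}, because $x_{3n}\ge\eta b^n$, $k\ge\eta b^{-2n}$, and $k^2r_{l-1}=x_l^2/b^2$ for $l\ge1$.

The terms $l\ne j$ of \eqref{eq:cf} contribute at most $Ck\,\varrho(\eta,b)$ in absolute value, where
\[
\varrho(\eta,b)=\sum_{l\in\mathbb Z\setminus\{0\}}(\eta b^l+\eta^2b^{2l})\,e^{-\eta^2b^{2l}/2}.
\]
For fixed $\eta$, this tends to $0$ as $b\to\infty$.

For the term $l=j$, let $\mathcal G$ be the $\sigma$-field of step 1 at time $t_j$, and put
\[
w=\big|E[e^{\im kS_{t_j}}|\mathcal G]\big|+\big|E[e^{2\im kS_{t_j}}|\mathcal G]\big| .
\]
Conditioning first on $\mathcal F_{t_{j+1}}\vee\mathcal G$, we bound the first summand by $|e^{-\Psi_{j+1}}|\le e^{-k^2|J_{j+1}|/2}+|Z_{j+1}|$. The second is bounded in the same way, with $2k$ in place of $k$. So $\|w\|_2\le2e^{-\eta^2(b^2-1)/2}+O(k)$.

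We have ${\rm Var}[\cos(kS_{t_j})|\mathcal G]\ge1/2-w$. Also $E|\mathsf D_j'-\mathsf D_j''|\ge c_0\sqrt{r_j}$ for some $c_0>0$, by $[B3]$, $[B2]$ and \eqref{eq:holder}. Hence \eqref{eq:choice} gives
\[
-E[\cos(kS_{t_j})\mathsf D_j]\ge\sqrt{r_j}\,\big(c_0/8-C\|w\|_2\big).
\]
Taking real parts in \eqref{eq:cf} and using \eqref{eq:Z}, we obtain
\[
k^{-1}E[\cos(kS_T)]\ge e^{-\eta^2/2}\frac{c_0\eta}{16}-C\eta^2-Ce^{-\eta^2(b^2-1)/2}-C\varrho(\eta,b)-O(k).
\]
Choosing first $\eta$ small and then $b$ large proves \eqref{eq:claim}.

Now let $f(x)=\sum_{n<j\le2n}k_j^{-1}\cos(k_jx)$. Then $E[f(S_T)]\ge c_1n$ and $|f''|\le1$. The $k_j$ and their mutual distances are at least $\eta T^{-1/3}$. The Gaussian characteristic function therefore gives $E[f(\sqrt T\zeta_1)]=o(1)$ and $E[f'(\sqrt T\zeta_1)^2]\le n$ for large $T$.

Couple $S_T$ and $\zeta_1$ by their quantiles, which is optimal for every $W_p$, and put $Z=S_T-\sqrt T\zeta_1$. Taylor's formula gives
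\[
c_1n-o(1)\le\sqrt n\,\|Z\|_2+\|Z\|_2^2 ,
\]
so $\|Z\|_2\ge c\sqrt{\log T}$. On the other hand $\|Z\|_4\le C\sqrt{\log T}$ by \eqref{eq:score}. By \eqref{eq:holder}, $\|Z\|_1\ge c\sqrt{\log T}$. Finally $\|U_T-S_T/\sqrt T\|_1\le C\delta$ by \eqref{eq:exp1}, and so $W_1(U_T,\zeta_1)\ge cR_T$.

\paragraph{Conclusion in both cases.}
The bound for $W_1$ follows, since $U_T$ is a fixed linear function of $\uA$. For $\dc$, write the quantile coupling as $U_T=Q(\zeta_1)$, with $Q$ non-decreasing. We have $\|Q(\zeta_1)-\zeta_1\|_1\ge cR_T$, and $\|Q(\zeta_1)-\zeta_1\|_2\le CR_T$ by Theorem \ref{thm:main}. By the Paley--Zygmund inequality, $|Q(x)-x|\ge cR_T/2$ on a set whose Gaussian measure is bounded below. This set contains a point $x$ of a fixed compact interval. By monotonicity of $Q$, the distribution functions of $U_T$ and $\zeta_1$ then differ by at least a constant times $R_T$ at one of the points $x\pm cR_T/4$. Half-spaces are convex, so the bound for $\dc$ follows. None of the constants depends on $(T_m)$. \qed

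\subsection{Proof of Proposition \ref{prop:examples}}

(i) Consider intervals $(x,x+\ell]$ whose left ends form a unit Poisson process on $\R$, and whose lengths are independent with $P[\ell>y]=(1+y)^{-1-a}$. Let $\lambda_0(t)=0$ if $t$ is covered, and $\lambda_0(t)=1$ otherwise. Given $\lambda_0$, let $N^0,N^1$ be independent Poisson processes with this intensity. Then $[A1]$ and $[A3]$ hold.

The paths before $t$ and after $t+h$ become independent once the intervals meeting both periods are deleted. The expected number of these intervals is $(1+h)^{-a}/a$. Hence $\alpha(h)=O(h^{-a})$.

With probability at least $cT^{-a}$, no interval meets $[0,1]$, some interval starting in $(1,2]$ extends beyond $T$, and $(N^0_T,N^1_T)=(0,1)$. On this event $\mathbb H_T(\theta)=-\log(1+e^{-\theta})$, so each estimator equals a positive constant $c'$ that does not depend on $T$. In any coupling, for large $T$,
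\[
E|\uA-\Gamma^{-1/2}\zeta|^p\ge(c'\sqrt T/2)^p\big(cT^{-a}-P[\Gamma^{-1/2}\zeta>c'\sqrt T/2]\big)\ge c_p^p\,T^{p/2-a}.
\]

(ii) Let $T_m=2^m$ and $K_m=\lceil m\psi(T_m)\rceil=T_m^{o(1)}$. For a large $m_0$, let the law $\mathsf F$ put mass $T_m^{-1/4}$ at $K_m^4$ for each $m\ge m_0$, and its remaining mass at $1$. It has moments of all orders. Denote its mean by $\bar\Lambda$.

Let $\Lambda=2\lambda_0$ start from $\mathsf F$ and be reset to the mark at each point of a unit Poisson process with independent marks of law $\mathsf F$. We take the left-continuous version. Then $[A1]$ and $[A3]$ hold, and $\alpha(h)\le e^{-h}$.

Put $S=N^1-N^0$. If $\Lambda$ is known at the start of a period and has integral $v$ over it, the increment of $S$ has conditional characteristic function $e^{-v(1-\cos k)}$. So it has mean $0$, variance $v$, and atoms of size at most $Cv^{-1/2}$, with an absolute constant $C$.

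Fix $m\ge m_0$, and write $T=T_m$, $K=K_m$ and $\tau=T-2$. The marked points in $(T/2,\tau]$ are drawn independently of the past at time $T/2$; those before $T_{m_0}/2$ are drawn at time $0$. Let $\mathcal G$ be generated by $\Lambda(0)$ and the marked points up to $\tau$. As $\Lambda\ge1$,
\begin{equation}\label{eq:atom}
\sup_xP[S_\tau=x\,|\,\mathcal G]\le CT^{-1/2}.
\end{equation}
Let $\mathsf Q$ be the law of the marked points in $(\tau,T]$. Let $B$ be the event that there is exactly one, that it lies in $(\tau,T-1]$, and that its mark is $K^4$. Then $\mathsf Q[B]\ge e^{-2}T^{-1/4}$. Put $A=\{|S_\tau|\le2K\}$ and $\pi=P[A|\mathcal G]$. By \eqref{eq:atom}, $\pi\le CKT^{-1/2}\le e^{-2}T^{-1/4}$ if $m_0$ is large.

At time $\tau$, draw the marked points in $(\tau,T]$ from $\mathsf Q[\,\cdot\,|B]$ on $A$. On $A^c$, draw them from the probability measure $(\mathsf Q-\pi\mathsf Q[\,\cdot\,|B])/(1-\pi)$, which is at most $2\mathsf Q$. Their conditional law given $\mathcal G$ is $\mathsf Q$, so $\Lambda$ has the required law. The $N^i$ are generated by thinning as before.

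Let $v=\int_\tau^T\Lambda\,dt$. On $A$ we have $v\ge K^4$, so
\[
P[A,\ |S_T|\le K]\le CKT^{-1/2}\cdot CK\cdot K^{-2}\le CT^{-1/2}.
\]
On $A^c$ we have $E[v|\mathcal G,S_\tau]\le4\Lambda(\tau)+4\bar\Lambda$. By Chebyshev's inequality and \eqref{eq:atom},
\[
P[A^c,\ |S_T|\le K]\le CT^{-1/2}\sum_{x\in\mathbb Z,\,|x|>2K}(|x|-K)^{-2}\le CT^{-1/2}.
\]

Let $N=N^0+N^1$. Since ${\rm Var}[N_T]=O(T)$, we have $P[N_T>2\bar\Lambda T]=O(1/T)$. If $\hat\theta^M_T\in\Theta$, the likelihood equation reads $S_T=N_T\tanh(\hat\theta^M_T/2)$. Put $x_T=K/(\bar\Lambda\sqrt T)$. For large $m$, the conditions $|\hat u^M_T|\le x_T$ and $N_T\le2\bar\Lambda T$ together imply $|S_T|\le K$. Hence
\[
P[|\hat u^M_T|\le x_T]\le CT^{-1/2},\qquad\text{whereas}\qquad P[|\Gamma^{-1/2}\zeta|\le x_T]\ge cKT^{-1/2}.
\]
Since $K_m/\psi(T_m)\to\infty$, the claim follows. \qed

\end{document}
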